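# Cutting versus Branching in Successive Convex Relaxation Methods for Nonconvex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F=\{x\in C_0 : p(x)\le 0\ (\forall p\in\mathcal P_F)\}$, where $C_0\subset R^n$ is compact and convex and $\mathcal P_F$ is a set of quadratic functions. Kojima and Takeda bounded the number of iterations of conceptual successive convex relaxation methods for $F$, in which one iteration solves infinitely many convex programs. This paper counts the convex programs, one for each linear cut in $R^n$, that are needed to prove $F=\emptyset$ when every point of $C_0$ violates some constraint by more than $\epsilon$. The dimension $n\ge2$ is fixed, and $\kappa=\nu D^2/\epsilon$, where $\nu$ bounds the nonconvexity and $D$ bounds the diameter of $C_0$. The worst-case count is $\Theta(\kappa^{(n+1)/2})$ in the spherical model and $\Theta(\kappa^{n+1})$ in the rank-2 SDP model.

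The main result compares cutting with branching on each instance. If branch and bound with the uniform $\alpha$BB bound succeeds with $S$ boxes, then $S\min\{S,\kappa\}^{1/2}\kappa^{o(1)}$ cuts succeed without branching, provided that each relaxation is applied to the part being cut off. For every $S\le\kappa^{n/2}$ there is such an instance that requires $\Omega(S\min\{S,\kappa\}^{1/2})$ cuts, whatever valid quadratic inequalities are used.

**Keywords:** Complexity, Nonconvex Quadratic Program, Convex Relaxation, Cutting Plane, Branch and Bound.

## 1 Introduction.

Kojima and Tunçel [8] introduced successive convex relaxation as a way of maximizing $c^Tx$ over

$$F=\{x\in C_0 : p(x)\le0\ (\forall p\in\mathcal P_F)\}.$$

Their methods never branch. They keep one convex set containing $F$ and shrink it by semidefinite programming (SDP) or semi-infinite linear programming (SILP) relaxations. Kojima and Takeda [7] proved that polynomially many iterations in $1/\epsilon$ produce an $\epsilon$-convex-relaxation. This is a compact convex set between $F$ and the convex hull of

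$$F(\epsilon)=\{x\in C_0 : p(x)\le\epsilon\ (\forall p\in\mathcal P_F)\}.$$

One such iteration computes a supporting halfspace in every direction. The discretized methods of [9] use finitely many directions, and Tunçel and Xu [13] analyzed their iterations. As [7] observes, the number of subproblems then grows rapidly with the accuracy. Two questions remain: how many subproblems are necessary, and how much is lost by refusing to branch?

We make these questions precise as follows.

- **The goal.** We assume $F(\epsilon)=\emptyset$ and want to reach the empty set, which is then the only $\epsilon$-convex-relaxation. An upper bound $\zeta$ on the optimal value is certified in this way, after adding the constraint $\zeta-c^Tx\le0$.
- **The cost.** We count linear cuts in $R^n$, each justified by one relaxation. A *global* cut uses quadratic inequalities valid on the whole current set, as in [7, 8, 9]. A *local* cut may use inequalities valid only on the part that it removes.
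- **The competitor.** We compare with branch and bound over boxes, using the $\alpha$BB bound [1] with one nonconvexity parameter $\nu$ for all constraints. Its cost is the number $S$ of final boxes.

Fix $n\ge2$, let $D\ge\mathrm{diam}(C_0)$, and put $\kappa=\nu D^2/\epsilon$. Our results are as follows.

(a) In the worst case, $\Theta(\kappa^{(n+1)/2})$ cuts are needed in the spherical model of [7], and no other valid quadratic inequalities do better. The two rank-2 models need $\Theta(\kappa^{n+1})$ cuts, where for the SILP version $\nu$ must also bound the nonlinearity (Theorem 3.3).

(b) Any branch-and-bound proof with $S$ boxes can be replaced by $S\min\{S,\kappa\}^{1/2}\kappa^{o(1)}$ local cuts that use the same bounding test. It can also be replaced by $O(S^2(\ln\kappa)^{(n+3)/2})$ such cuts (Theorem 4.6).

(c) For every $S\le\kappa^{n/2}$, some instance solved with at most $S$ boxes needs $\Omega(S\min\{S,\kappa\}^{1/2})$ cuts, local or global (Theorem 3.2).

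Thus, up to the factor $\kappa^{o(1)}$, giving up branching raises the cost to the power $3/2$ in the worst case, in every dimension. Locality is essential in (b): Section 5 gives instances with $S=O(\ln\kappa)$ that need $\Omega(\sqrt\kappa)$ global cuts.

Local cuts are an old device. They appear as concavity cuts [5], as shaving in constraint programming [10], and as cuts from infeasible balls, for which [3] proves convergence. Cutting and branching have been compared for integer programs in [2]. Pirani [12] counts the gradient cuts that approximate a convex function; those cuts are valid independently of each other, whereas ours become valid only after earlier ones have been made. I know of no earlier version of (a), (b) or (c).

Three ideas are borrowed. The shrinking balls in Theorem 3.3 come from [7]. Lemma 3.1 adapts the argument with two monotone quantities used for the maximum overhang problem [11]; see also [4]. Lemma 4.3 is a double count in the manner of Kaufman's projection theorem [6].

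## 2 Preliminaries.

### 2.1 Notation and Symbols.

All implied constants depend only on $n$. The letter $\Gamma$ denotes such a constant and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm and $\|\cdot\|_1$ for the sum norm.

For a quadratic function $p$, let $Q_p$ be the symmetric matrix of its quadratic term. We assume that $\nu>0$, that $Q_p+\nu I\succeq O$ for all $p\in\mathcal P_F$, and that $\kappa\ge16$. Let

$$p^*(x)=\sup\{p(x):p\in\mathcal P_F\}.$$

The assumption $F(\epsilon)=\emptyset$ says that $p^*>\epsilon$ on $C_0$.

The SDP relaxation of a convex set $P$ with quadratic constraints $\mathcal P$ is

$$\widehat F(P,\mathcal P)=\{x\in P:\ \exists\Sigma\succeq O,\ \ p(x)+Q_p\bullet\Sigma\le0\ \ (\forall p\in\mathcal P)\}.$$

This is the relaxation of [7], with its matrix variable written as $xx^T+\Sigma$. The SILP relaxation allows any symmetric $\Sigma$. We use two facts.

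- If $\Sigma\succeq O$ and $(x,\Sigma)$ satisfies the constraints coming from $\mathcal P_F$, then
$$\nu\,\mathrm{tr}\,\Sigma\ge p^*(x).\tag{1}$$
- The mean and covariance of a finitely supported random point of $P$ satisfy the constraint coming from any quadratic function that is nonpositive on $P$.

### 2.2 Cuts and Boxes.

**Algorithm 2.1.** (Successive relaxation by cuts)

Step 0: Let $k=0$.

Step 1: If $C_k=\emptyset$, stop. Otherwise choose a *piece* $P_k=\{x\in C_k:d^Tx>\beta\}$ and a set $\mathcal P_k$ of quadratic functions, nonpositive on $P_k$, such that $\widehat F(P_k,\mathcal P_F\cup\mathcal P_k)=\emptyset$.

Step 2: Let $C_{k+1}=C_k\setminus P_k$, increase $k$ by one, and return to Step 1.

Every $C_k$ is compact, convex and contains $F$. A cut is *global* if the functions in $\mathcal P_k$ are nonpositive on all of $C_k$. The condition in Step 1 then says that $d^Tx\le\beta$ holds on $\widehat F(C_k,\mathcal P_F\cup\mathcal P_k)$. So each supporting halfspace computed by a discretized method is one global cut.

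The models of [7] use global cuts of the following kinds.

- **Spherical model.** $\mathcal P_k$ consists of functions $\|x-\xi\|^2-R^2$.
- **Rank-2 models.** $\mathcal P_k$ consists of functions $-\ell_0\ell$. Here $\ell$ is affine and nonnegative on $C_k$, and $\ell_0$ is $x_i-\min_{C_0}x_i$ or $\max_{C_0}x_i-x_i$ for some $i$. There is an SDP version and an SILP version. For the latter we also assume $\nu\ge\sum_{i,j}|(Q_p)_{ij}|$ for all $p\in\mathcal P_F$.

A box $B=\prod_i[l_i,u_i]$ *fathoms* a convex set $P\subset B$ if

$$p^*(x)>\nu\sum_i(x_i-l_i)(u_i-x_i)\qquad(\forall x\in P).\tag{2}$$

This is the $\alpha$BB test. It amounts to a convex program, because the difference of the two sides is convex. The functions $(x_i-l_i)(x_i-u_i)$ impose $\Sigma_{ii}\le(x_i-l_i)(u_i-x_i)$. Hence, by (1), a fathomed piece is allowed in Step 1.

A *branch-and-bound proof of size $S$* is a cover of $C_0$ by $S$ boxes $B$, of any shapes, each of which fathoms $B\cap C_0$.

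### 2.3 Whittling.

A *whittling* of a compact convex set repeatedly removes its intersection with an open halfspace until nothing is left. The removed sets are its *pieces*. A whittling induces one on every compact convex subset.

Given a nonempty finite set $Z$ and $\delta>0$, let

$$\rho(x)=\max\{\delta,\ \mathrm{dist}(x,Z)\}.$$

Call a set $P$ *small* if $\sqrt n\,\mathrm{diam}(P)\le\rho(x)$ for all $x\in P$. Subsets of small sets are small.

**Lemma 2.2.** *Scale the variables so that $D=1$, and let $\delta=\kappa^{-1/2}$. Suppose that $F(\epsilon)=\emptyset$ and that there is a branch-and-bound proof of size $S$. Then there is a set $Z\subset C_0$ of at most $2^nS$ points such that every small convex subset of $C_0$ is fathomed by its bounding box.*

*Proof:* The sum in (2) is at least the squared distance from $x$ to the nearest vertex of $B$. Let $Z$ consist of the projections onto $C_0$ of all vertices of the $S$ boxes. Projection does not increase distances to points of $C_0$, and $\epsilon=\nu\delta^2$. So $p^*>\nu\rho^2$ on $C_0$. For the bounding box of a small set $P$, the sum in (2) is at most $n\,\mathrm{diam}(P)^2/4\le\rho(x)^2$. ∎

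## 3 The Worst Case.

### 3.1 A Lower Bound for Whittling.

**Lemma 3.1.** *A whittling of $[0,a]^2\times[0,a']^{n-2}$ whose pieces have diameter at most $\delta$ has at least*

$$\frac1{15}\Big(\frac a\delta\Big)^3\Big(\frac{a'}{2\delta}\Big)^{n-2}$$

*pieces.*

*Proof:* Take the planar sections whose last $n-2$ coordinates are multiples of $2\delta$. There are at least $(a'/2\delta)^{n-2}$ of them, and no piece meets two. So it suffices to treat $n=2$. We may assume $a\ge2\delta$, since there is always at least one piece.

Consider a nonempty piece $P=\{x\in C:d^Tx>\beta\}$, with $\|d\|=1$, that leaves a nonempty set $C'$. Let $x^*$ maximize $d^Tx$ over $C$, and put $h=d^Tx^*-\beta$. The area of $P$ is at most $h\delta$.

For $x\in C'$, the segment from $x^*$ to $x$ meets the cutting line at a point $x'$ with $\|x'-x^*\|\le\delta$. Hence $h\le\delta$, and each unit vector $e$ with $\|e-d\|\le h/(2\delta)$ satisfies

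$$e^T(x-x^*)\le e^T(x'-x^*)\le-h/2.$$

So the support function drops by at least $h/2$ on an arc of length at least $h/\delta$. The integral of the support function is the perimeter, which therefore drops by at least $h^2/(2\delta)$.

Sum over all pieces except the last, whose area is at most $\delta^2$. This gives

$$\sum h^2\le8a\delta,\qquad \delta\sum h\ge a^2-\delta^2\ge\tfrac34a^2.$$

By the Cauchy–Schwarz inequality there are at least $\frac9{128}(a/\delta)^3$ pieces. ∎

### 3.2 Complexity Analysis.

For integers $1\le a'\le a$, consider the instance

$$C_0=[0,a]^2\times[0,a']^{n-2},\qquad \mathcal P_F=\{\,n-\|x-z\|^2\,\},\tag{3}$$

where $z$ ranges over the centers of the unit cubes that tile $C_0$. Then $p^*\ge3n/4$ on $C_0$. We may take $\nu=1$, $D^2=na^2$ and any $\epsilon\le n/2$, so any $\kappa\ge2a^2$ is admissible. The unit cubes form a branch-and-bound proof.

For every unit vector $e$, the matrix $\Sigma=nee^T$ satisfies the constraints coming from $\mathcal P_F$, at every $x$.

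**Theorem 3.2.** *Let $S$ be an integer with $1\le S\le\kappa^{n/2}$. There is an instance with $F(\epsilon)=\emptyset$, at most $S$ constraints and a branch-and-bound proof of size at most $S$, on which every terminating run of Algorithm 2.1 makes $\Omega(S\min\{S,\kappa\}^{1/2})$ cuts.*

*Proof:* Use (3) with $a=\lfloor\min\{S,\kappa/2\}^{1/2}\rfloor$. For $n\ge3$ take $a'=\min\{a,\lfloor(S/a^2)^{1/(n-2)}\rfloor\}$. The number of unit cubes is at most $S$ and is $\Omega(S)$.

Suppose that a piece $P_k$ contains $x\pm\sqrt n\,e$ with $\|e\|=1$. The uniform distribution on these two points has covariance $nee^T$. So $x\in\widehat F(P_k,\mathcal P_F\cup\mathcal P_k)$, contrary to Step 1. Thus all pieces have diameter at most $2\sqrt n$, and Lemma 3.1 gives $\Omega(aS)$ cuts. ∎

**Theorem 3.3.** *Over all instances with $F(\epsilon)=\emptyset$ and a given $\kappa$, the worst-case number of cuts in a shortest terminating run is:*

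*(i) $\Theta(\kappa^{(n+1)/2})$, both in the spherical model and for unrestricted cuts;*

*(ii) $\Theta(\kappa^{n+1})$ in each rank-2 model.*

*Proof:* *Upper bounds.* Fix $\xi\in C_0$, and suppose that $C_k$ lies in the ball of radius $R\le D$ about $\xi$. We claim that every point $x$ of the relaxation of $C_k$ satisfies

$$\|x-\xi\|^2\le R^2-\delta^2,\tag{4}$$

with $\delta=D/\sqrt\kappa$ in the spherical model and $\delta=D/(n\kappa)$ in the rank-2 models.

In the spherical model, $\|x-\xi\|^2+\mathrm{tr}\,\Sigma\le R^2$, and (1) gives (4). In the rank-2 models, the constraint coming from $-\ell_0\ell$ is

$$\ell_0(x)\ell(x)+\nabla\ell^T\Sigma\nabla\ell_0\ge0.\tag{5}$$

Since $0\le\ell_0(x)\le D$, this implies $x\pm\Sigma e_i/D\in C_k$ for each coordinate vector $e_i$. Some entry of $\Sigma$ has absolute value at least $\epsilon/(n\nu)$, by (1) in the SDP version and by the assumption on $\nu$ in the SILP version. The parallelogram law now gives (4).

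Choose $O((D/\delta)^{n-1})$ unit vectors $d$ such that every unit vector has inner product at least $(1-\delta^2/(2D^2))^{1/2}$ with one of them. Make the cuts $d^T(x-\xi)\le(R^2-\delta^2)^{1/2}$ for these $d$. Every remaining point satisfies $\|x-\xi\|^2\le R^2-\delta^2/2$. Once $R<\delta$, the relaxation is empty. The total number of cuts is $O((D/\delta)^{n+1})$.

*Lower bounds.* For (i), apply Theorem 3.2 with $S=\lfloor\kappa^{n/2}\rfloor$.

For (ii) we may assume $\kappa\ge2n$. Use (3) with $a'=a=\lfloor(\kappa/(2n))^{1/2}\rfloor$ and $\nu=n$. On the cube $G=[a/4,3a/4]^n$ we have $\ell_0\ge a/4$. Suppose that $P_k\cap G$ contains $x\pm(4n/a)e$ with $\|e\|=1$, and let $\Sigma=nee^T$. The point $x+\Sigma\nabla\ell_0/\ell_0(x)$ lies on the segment between these two points. So (5) holds and $x$ belongs to the relaxation, a contradiction.

The whittling induced on $G$ therefore has pieces of diameter at most $8n/a$. Lemma 3.1 gives $\Omega(a^{2(n+1)})$ cuts. ∎

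## 4 Replacing Branching by Cuts.

In this section $C_0$ is a compact convex set of diameter at most $1$, $Z\subset C_0$ is a set of $m\ge1$ points, $0<\delta\le1/4$, and $L=\ln(1/\delta)$. We construct whittlings of $C_0$ with small pieces. The letter $C$ denotes the current set.

### 4.1 Cuts Guided by One Convex Function.

**Lemma 4.1.** *There is a whittling with $O(m/\delta)$ small pieces, and one with $O(m^2L^{(n+3)/2})$ small pieces.*

*Proof:* Suppose that $\phi$ is smooth and $\|\nabla\phi\|=O(1)$ on $C_0$. Suppose also that, for some $a\in(0,1]$ and some positive function $W$,

$$aW(x)I\preceq\nabla^2\phi(x')\preceq W(x)I\qquad(x,x'\in C_0,\ \|x'-x\|\le\rho(x)/2).$$

Put $\eta=1/(4\sqrt n)$. At each step choose a maximizer $x$ of $\phi$ on $C$, let $h=\frac12aW(x)\eta^2\rho(x)^2$, and remove

$$P=\{x'\in C:\nabla\phi(x)^T(x'-x)>-h\}.$$

A point of $P$ at distance $\eta\rho(x)$ from $x$ would have a larger value of $\phi$ than $x$. So the convex set $P$ lies within that distance of $x$. Since $\rho$ is 1-Lipschitz, $P$ is small.

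Any point $x'$ chosen later with $\|x'-x\|\le\eta\sqrt{a/2}\,\rho(x)$ satisfies $\phi(x')\le\phi(x)-h/2$.

Let $\rho_j=2^j\delta\le1$, and suppose that $W\ge W_j$ on $\{x\in C_0:\rho_j\le\rho(x)<2\rho_j\}$. This set is a union of $O(ma^{-n/2})$ parts of diameter at most $\eta\sqrt{a/2}\,\rho_j$. On each part $\phi$ varies by $O(\sqrt a\,\rho_j)$. So the number of steps is

$$O\Big(ma^{-n/2}\sum_j\Big(1+\frac1{\sqrt a\,W_j\rho_j}\Big)\Big).$$

For the first bound, take $\phi=\frac12\|x-\xi\|^2$ with $\xi\in C_0$, and $a=W=1$.

For the second, let $R_z(x)=(\|x-z\|^2+\delta^2)^{1/2}$ and $\phi=\frac1m\sum_{z\in Z}R_z^{1+1/L}$. On $C_0$, the eigenvalues of the Hessian of $R_z^{1+1/L}$ lie between $1/(eLR_z)$ and $2\sqrt2/R_z$. Also $R_z$ is 1-Lipschitz and at least $\rho$. So we may take

$$W=\frac6m\sum_{z\in Z}R_z^{-1},\qquad a=\frac1{25L},\qquad W_j=\frac1{m\rho_j}.$$

There are $O(L)$ values of $j$. ∎

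### 4.2 A Random Hierarchy of Cuts.

A small piece can be deep only where the boundary of $C$ is strongly curved. We shall therefore move curvature, one scale at a time, to the places where the boundary is near $Z$. Depth is lost when the boundary passes near many points of $Z$ at once. Random tilts make repeated losses unlikely.

Write $x=(y,t)\in R^{n-1}\times R$. A *task* is a tuple $T=(\bar y,r,h,\ell)$, where $r,h>0$ and $\ell$ is an affine function of $y$. Its *angle* is $\alpha=h/r$ and its *slope* is $u=\nabla\ell$. Define

$$B_\lambda(T)=\{(y,t):|y-\bar y|\le\lambda r,\ |t-\ell(y)|\le\lambda h\}.$$

The set $C$ is *ready* for $T$ if

$$t\le\ell(y)+h\min\{1,\ 3-4|y-\bar y|/r\}\qquad(\forall(y,t)\in C).\tag{6}$$

To *perform* $T$ means to remove small pieces until $t\le\ell(y)$ holds on $C$.

After a translation, $C_0\subset\{|y|\le1,\ 0<t\le2\}$. Then $C_0$ is ready for the root task $(0,2,2,0)$, and performing that task empties it. Set

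$$b=\max\{16,\lceil e^{\sqrt{L\ln L}}\rceil\},\qquad \Lambda=48n\ln b,\qquad r_k=2b^{-k},\qquad K=\lfloor\log_b(8n/\delta)\rfloor .$$

We build a tree of tasks. A task at depth $k$ will have $r=r_k$, $\alpha\le1$ and $\|u\|_1\le1$, as Lemma 4.2(ii) confirms by induction.

Call $T$ *closed* if $B_1(T)$ is small, and *open* otherwise. A closed task is performed by the single cut $t\le\ell(y)$, because (6) places the piece inside $B_1(T)$.

The set $B_\lambda(T)$ lies in the cube of half-side $2\lambda r$ about $(\bar y,\ell(\bar y))$. So if $T$ is open, some point of $B_1(T)$ has $\rho<4nr$. Consequently an open task has depth $k\le K$, and

$$B_8(T)\subset\Omega_k:=Z+[-13nr_k,13nr_k]^n.$$

Let $\mu$ be the measure with density $\sum_{k=0}^Kr_k^{-n}1_{\Omega_k}$. Its total mass $M$ satisfies $1\le M\le\Gamma(K+1)m$. The *weight* of an open task is $w(T)=\mu(B_8(T))$, and

$$16^n\alpha\le w(T)\le\Gamma(K+1)\delta^{-n}.\tag{7}$$

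**The children of an open task.** Put $s=r/b$, and let $\pi$ be the restriction of $\mu$ to $B_8(T)$, divided by $w(T)$. For each grid point $g\in\bar y+s\mathbb Z^{n-1}$ with $|g-\bar y|\le r$, define

$$U_g=\int\frac{s}{s+|y-g|}\,d\pi(y,t).$$

Let $\beta_g$ be the power of $2$ with $\beta_g\le U_g<2\beta_g$. Then $1/(20b)\le\beta_g\le1$. Put $h_g=\alpha\beta_gs/\Lambda$.

For $1\le i<n$ and $-b-1\le j\le b$, let

$$\zeta_{ij}=\bar y_i+(j+\tfrac12)s,\qquad q_{ij}=\int\frac{s}{s+|y_i-\zeta_{ij}|}\,d\pi(y,t).$$

Choose $\xi$ uniformly from $[-\alpha/(4n),\alpha/(4n)]^{n-1}$, independently for each open task, and define

$$\psi(y)=\xi^T(y-\bar y)+\frac{3\alpha}\Lambda\sum_{i,j}q_{ij}\big(|y_i-\zeta_{ij}|-|\bar y_i-\zeta_{ij}|\big).$$

The function $\psi$ is convex and $\psi(\bar y)=0$. On the cell $\{|y-g|\le s/2\}$ it equals an affine function $\psi_g$.

For each $i$ we have $\sum_jq_{ij}\le2(1+\ln(2b+2))\le4\ln b$. Hence all gradients of $\psi$ have sum norm at most $\alpha/2$.

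If $|\zeta_{ij}-g_i|=s/2$, then $q_{ij}\ge\frac23U_g$. So the $i$th partial derivative of $\psi$ jumps by at least $4h_g/s$ at $\zeta_{ij}$. Therefore

$$\psi(y)-\psi_g(y)\ge h_g\max\{0,\ 4|y-g|/s-2\}.\tag{8}$$

The children of $T$ are the tasks

$$(g,\ s,\ h_g,\ \ell-\psi_g+2h-jh_g),\qquad j=1,\dots,\lceil5h/(2h_g)\rceil,$$

for all grid points $g$. There are $O(b^{n+1}\Lambda)$ of them.

**Lemma 4.2.** *Let $T$ be open.*

*(i) If $C$ is ready for $T$, then the children can be performed in such an order that $C$ is ready for each in turn. This performs $T$.*

*(ii) A child $T'$ at $g$ has angle $\alpha\beta_g/\Lambda\le\alpha/2$. Its slope $u'$ satisfies $\|u'-u\|_1\le\alpha/2$, and $B_8(T')\subset B_4(T)$.*

*Proof:* (i) We maintain numbers $\tau_g$ such that $t\le\ell(y)-\psi(y)+\tau_g$ for all $(y,t)\in C$ with $y$ in the cell of $g$. By (6), we may start with $\tau_g=2h$.

Suppose that $\tau=\max_g\tau_g>-h/2$. We claim that

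$$t\le\ell(y)-\psi(y)+\tau\qquad(\forall(y,t)\in C).\tag{9}$$

If $|y-\bar y|\le r$, then $y$ lies in a cell and the claim holds. Otherwise (6) gives

$$t\le\ell(y)-\alpha|y-\bar y|\le\ell(y)-\psi(y)-h/2.$$

Choose $g$ with $\tau_g=\tau$. By (8) and (9), $C$ is ready for the child at $g$ whose affine function is $\ell-\psi_g+\tau_g-h_g$. Perform that child and decrease $\tau_g$ by $h_g$.

The process ends when all $\tau_g\le-h/2$. Then $t\le\ell(y)$ for $|y-\bar y|\le r$, because $|\psi|\le h/2$ there. For other $y$ the same inequality follows from (6).

(ii) The statements about the angle and the slope hold by construction. On $B_8(T')$ we have $|y-\bar y|\le r+8s\le2r$ and

$$|t-\ell(y)|\le|\psi_g(y)|+2h+8h_g\le\tfrac34h+2h+\tfrac12h<4h.\qquad∎$$

We thus obtain a random whittling with small pieces and at most one piece for each closed task.

### 4.3 Complexity Analysis.

Fix a point $x$. For $u\in R^{n-1}$ and $\theta>0$, define

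$$\omega_k(u,\theta)=\mu\{x+(y',t'):\ |y'|\le12r_k,\ |t'-u^Ty'|\le\theta|y'|\}.$$

This is the mass near $x$ that is seen from $x$ within angle $\theta$ of the hyperplane with slope $u$.

For a bounded set $E\subset R^{n-1}$, let $\mathcal N(\theta)$ be the least number of sets of $\|\cdot\|_1$-diameter at most $\theta/2$ that cover $E$. Put $\mathcal V(\theta)=\theta^{n-1}\mathcal N(\theta)$. Subdividing a cover shows that

$$\mathcal V(\theta')\le\Gamma\mathcal V(\theta)\qquad(\theta'\le\theta).\tag{10}$$

**Lemma 4.3.** *Let $\theta'\le\theta/2$. Suppose that $\omega_k(u,\theta)\le A$ and $\omega_k(u,\theta')\ge A'>0$ for all $u\in E$. Then*

$$\mathcal V(\theta')\le\Gamma\,\frac{\theta'}\theta\,\frac A{A'}\,\mathcal V(\theta).$$

*Proof:* Take a nonempty part of $E$ with diameter at most $\theta/2$. Let $E'$ be a maximal $\theta'/4$-separated subset of it, and fix $u_0\in E'$. For each $u\in E'$, the region measured by $\omega_k(u,\theta')$ lies inside the region measured by $\omega_k(u_0,\theta)$.

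A point $x+(y',t')$ with $y'\ne0$ lies in the region for $u$ only if $u$ belongs to a fixed slab of width at most $2\theta'$. That slab contains at most $\Gamma(\theta/\theta')^{n-2}$ points of $E'$. The set $\{y'=0\}$ is $\mu$-null. Integrating gives

$$(\#E')\,A'\le\Gamma(\theta/\theta')^{n-2}A.$$

The balls of radius $\theta'/4$ about $E'$ cover the part. Now sum over an optimal cover of $E$. ∎

The next lemma contains the exponent $1/2$.

**Lemma 4.4.** *For every $x$ and every $k\le K$,*

$$\mathbb E\sum_T\frac1{\alpha(T)}\le\Gamma(\Gamma L)^{4k}\,b^{n+1}\sqrt M,$$

*where the sum is over the tasks $T$ of depth $k$ with $x\in B_1(T)$.*

*Proof:* Let $T_0,\dots,T_k=T$ be the path from the root. Write $h_j$, $\alpha_j$ and $u_j$ for the parameters of $T_j$, and $\beta_j$ for the number $\beta_g$ used in passing to $T_{j+1}$. Put $u=u_k$. By Lemma 4.2(ii),

$$\alpha_{j+1}=\alpha_j\beta_j/\Lambda,\qquad \|u-u_j\|_1\le\alpha_j,\qquad x\in B_4(T_j).\tag{11}$$

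For $j<k$, let $w_j$ be $w(T_j)$ rounded down to a power of $2$. Call the sequence $(\beta_j,w_j)_{j<k}$ the *type* of $T$.

We have $\alpha_j\ge(20b\Lambda)^{-K}=e^{-O(L)}$. Hence, by (7), there are at most $(\Gamma L)^{2k}$ types. Fix one of them; this fixes all the angles. Let $E$ be the set of slopes of all tasks of this type with $x\in B_1(T)$, taken over all outcomes of the random choices. Thus $E$ is not random.

**(i) The expected number of tasks of this type with $x\in B_1(T)$ is at most $\Gamma^k\mathcal V(\alpha_k)$.**

Consider one set in an optimal cover of $E$ at scale $\alpha_k$, and a point $u^*$ of that set. If $u$ lies in the set, then (11) gives $\|u_{j+1}-u^*\|_1\le2\alpha_{j+1}$ for all $j<k$.

Condition on $T_j$. At most $9^{n-1}$ grid points can carry a child $T'$ with $x\in B_4(T')$, and each carries at most nine such children. The slope of a child at a given grid point is a fixed vector minus $\xi$. It is within $2\alpha_{j+1}$ of $u^*$ with probability at most $\Gamma(\alpha_{j+1}/\alpha_j)^{n-1}$.

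Multiplying these bounds over $j$ gives an expected number at most $\Gamma^k\alpha_k^{n-1}$. Summing over the cover proves (i).

**(ii) Every $u\in E$ satisfies**

$$\omega_{j+1}(u,\ b\alpha_j/4)\le68\beta_jw_j\qquad(j<k),\tag{12}$$

$$\omega_j(u,\ 192\,b\alpha_j\beta_j)\ge w_j/2\qquad(j<k,\ \beta_j\le1/64).\tag{13}$$

Take a path that produces $u$. Let $s=r_{j+1}$, let $g$ be the center of $T_{j+1}$, and let $\pi$ be the probability measure of $T_j$. The $y$-part of $x$ is within $4s$ of $g$, and $U_g<2\beta_j$. Hence, for every $R>0$,

$$\pi\{x+(y',t'):|y'|\le R\}\le2\beta_j(R/s+5).\tag{14}$$

On the region measured in (12), we have $|y'|\le12s\le4r_j$ and

$$|t'-u_j^Ty'|\le(b/4+1)\alpha_j\cdot12s\le4h_j.$$

So this region lies in $B_8(T_j)$. Now (14) with $R=12s$ gives (12).

For (13), apply (14) with $R=s/(8\beta_j)$. It shows that at least half of the weight of $B_8(T_j)$ has $|y'|>s/(8\beta_j)$. By (11), these points satisfy $|y'|\le12r_j$ and

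$$|t'-u^Ty'|\le12h_j+12\alpha_jr_j=24\,b\alpha_js\le192\,b\alpha_j\beta_j|y'|.$$

This proves (13).

**(iii) We have $\mathcal V(\alpha_k)\le\Gamma(\Gamma\Lambda)^{3k/2}\,b^{n+1}\alpha_k\sqrt M$.**

Let $j_1<\dots<j_v$ be the indices with $\beta_j\le1/64$. If there are none, then $\alpha_k\ge(64\Lambda)^{-k}$ and $\mathcal V(\alpha_k)\le\Gamma$, which suffices. Otherwise put

$$\theta_i=b\alpha_{j_i}/4,\qquad \theta_i'=192\,b\alpha_{j_i}\beta_{j_i}.$$

By (11),

$$\theta'_{i+1}/\theta_i\le768\,\beta_{j_i}\beta_{j_{i+1}}<1/2,\qquad \theta_{i+1}\le\theta_i',\qquad \alpha_k\le\theta_i',\qquad\theta_i\le b.\tag{15}$$

Since $j_{i+1}\ge j_i+1$, we have $\omega_{j_i+1}\ge\omega_{j_{i+1}}$. So (12), (13) and Lemma 4.3 give

$$\mathcal V(\theta'_{i+1})\le\Gamma\,\beta_{j_i}^2\,\beta_{j_{i+1}}\,\frac{w_{j_i}}{w_{j_{i+1}}}\,\mathcal V(\theta_i)\qquad(1\le i<v).\tag{16}$$

By (15), the intervals $[\theta'_{i+1},\theta_i]$ with $i$ odd follow one another without overlap inside $[\alpha_k,b]$. We can therefore start from $\mathcal V(b)\le b^{n-1}$, apply (16) for the odd $i$, and use (10) across the gaps. This bounds $\mathcal V(\alpha_k)$. The even $i$ give a second bound.

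When the two bounds are multiplied, the weights telescope:

$$\mathcal V(\alpha_k)^2\le\Gamma^{k+1}\,b^{2n-2}\,\frac{w_{j_1}}{w_{j_v}}\,\frac{\big(\prod_i\beta_{j_i}\big)^3}{\beta_{j_1}\beta_{j_v}^2}.$$

Here $w_{j_1}\le M$, and $w_{j_v}\ge\alpha_k$ by (7). Every $\beta_j$ is at least $1/(20b)$, and

$$\prod_i\beta_{j_i}\le64^k\prod_{j<k}\beta_j=(64\Lambda)^k\alpha_k.$$

Substituting these estimates proves (iii).

Finally, combine (i) and (iii), divide by $\alpha_k$, and sum over the types. Since $\Lambda=O(L)$, the lemma follows. ∎

**Theorem 4.5.** *The set $C_0$ has a whittling with at most $m^{3/2}\exp(\Gamma\sqrt{L\ln L})$ pieces, all small.*

*Proof:* For an open task $T$ of depth $k$, the set $B_1(T)$ lies in $\Omega_k$ and has volume $(2r_k)^n\alpha(T)$. The number of such tasks is therefore at most

$$(2r_k)^{-n}\int_{\Omega_k}\ \sum_{T:\ x\in B_1(T)}\frac1{\alpha(T)}\ dx,$$

where $T$ ranges over the tasks of depth $k$. The volume of $\Omega_k$ is at most $\Gamma mr_k^n$. By Lemma 4.4, the expected number of open tasks of all depths is at most

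$$\Gamma(K+1)(\Gamma L)^{4K}\,b^{n+1}\,m\sqrt M.$$

Each open task has $O(b^{n+1}\Lambda)$ children, and $M\le\Gamma(K+1)m$. Both $\ln b$ and $K\ln(\Gamma L)$ are $O(\sqrt{L\ln L})$. So the expected number of closed tasks obeys the stated bound, and some outcome does as well. ∎

We can now state the main result.

**Theorem 4.6.** *Fix $n\ge2$. Suppose that $F(\epsilon)=\emptyset$, that $\kappa\ge16$, and that there is a branch-and-bound proof of size $S$ based on the test (2). Then Algorithm 2.1 has a terminating run with*

$$O\Big(\min\Big\{S^{3/2}e^{\Gamma\sqrt{\ln\kappa\,\ln\ln\kappa}},\ \ S\sqrt\kappa,\ \ S^2(\ln\kappa)^{(n+3)/2}\Big\}\Big)$$

*cuts, in which every piece is fathomed by its bounding box.*

*Proof:* Take $Z$ from Lemma 2.2, and apply Theorem 4.5 and Lemma 4.1 with $m\le2^nS$ and $\delta=\kappa^{-1/2}$. ∎

By Theorem 3.2, the minimum of the first two terms is optimal up to a factor $\kappa^{o(1)}$ for all $S\le\kappa^{n/2}$. For $\kappa\le S\le\kappa^{n/2}$ it is optimal up to a constant. The third term shows that the number of cuts is polylogarithmic in $\kappa$ whenever $S$ is.

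## 5 Concluding Discussions.

(A) Theorem 4.6 fails for global cuts. Let $C_0=[0,1]\times\{0\}^{n-1}$, identified with $[0,1]$, and let $f(a)=\min\{a,1-a\}$. For $\epsilon\le24^{-2}$, take the constraints

$$2\epsilon+f(a)^2/2-(x_1-a)^2\le0\qquad(a\in[0,1]).$$

Then $\kappa=1/\epsilon$ and $2\epsilon+f^2/2\le p^*\le2\epsilon+f^2$. Intervals that double in length away from the two endpoints, starting from length $\sqrt\epsilon$, give a branch-and-bound proof of size $O(\ln\kappa)$.

Suppose that $C_k\supset[l,1-l]$ with $l\le\sqrt\epsilon$, and let $x=l+24\epsilon$. The distribution on $\{l,1-l\}$ with mean $x$ has variance at least $6\epsilon\ge p^*(x)$. So $x$ survives any global cut, and by symmetry so does $1-x$. At least $\sqrt\kappa/24$ global cuts are therefore needed, while polylogarithmically many local cuts suffice. Applying the relaxation to the piece being removed can thus reduce the work from a power of $\kappa$ to a power of $\ln\kappa$.

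(B) The test (2) uses the same $\nu$ for all constraints. Suppose that $Q_p=-\nu I$ for all $p\in\mathcal P_F$, as in the representation of an arbitrary closed set recalled in [7]. Then (2) is as strong as the SDP relaxation with *all* quadratic inequalities valid on the box. Indeed, a product distribution on the vertices with mean $x$ has total variance equal to the sum in (2). For general $Q_p$ the SDP relaxation can be stronger than (2), and Theorem 4.6 makes no claim about branch and bound with that stronger bound.

(C) The cuts in Theorem 4.6 are constructed from a given branch-and-bound proof, so the theorem compares the lengths of the two kinds of proof. Finding equally short runs without that information is a separate problem. The lower bounds concern cuts in the original variables, and all constants depend on $n$. Whether the factor $\kappa^{o(1)}$ can be removed from the bound $S^{3/2}$ remains open.
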